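# Recommending Congested Paths: What Does It Cost to Be Followed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns about roads from the users it routes, and these users are free to ignore its advice. Li, Courcoubetis and Duan showed that, with two paths and no congestion, hiding the collected information makes the socially optimal policy incentive compatible. We determine what survives when many users travel together and congest one another.

Consider parallel paths that follow arbitrary independent hidden processes, yield a bounded number of reports per epoch, and have costs that are polynomials of degree at most $d$ in the load. We prove that, as the number of users grows, the worst-case ratio between the best incentive compatible policy and the optimal learning policy converges to
$$K_d=\frac{(d+1)^{d+1}}{d^d}.$$
For affine costs this is $4$, against the classical $4/3$ for selfish routing without learning. The ratio also stays bounded uniformly over the numbers of users and paths. Finally, we classify all acyclic two-terminal networks in steady state. The limit is $K_d$ on series compositions of parallel networks that offer a choice of route, and the ratio is unbounded on every network that is not such a composition.

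## I. Introduction

A navigation platform observes a road only when somebody drives on it. To keep its information fresh, it must sometimes send users along roads that look unattractive. It usually cannot pay them or force them, so its only instrument is what it tells them.

Li, Courcoubetis and Duan [1] found that this instrument can suffice. In their model, one user per epoch chooses between a safe path and a hidden Markov path. A user who sees only her recommendation cannot tell whether she is exploring or exploiting. In steady state her expected gain from exploitation covers her expected loss from exploration, so she follows the optimal policy.

Congestion erodes this gain. Suppose that the safe path costs $z^d$ when a fraction $z$ of the traffic uses it, and that the stochastic path is free in its good state. If a fraction $y$ is sent to the good path, its total advantage over the safe path is $y(1-y)^d$. This is at most $1/K_d$, with equality at $y=1/(d+1)$. Users therefore refuse exploration that costs slightly more than $1/K_d$, although it would lower the social cost from $1$ to about $1/K_d$.

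With many paths one might expect a far larger loss. Each path must reward its own explorers, and that reward tempts the users of all other paths to deviate. Giving up a path also changes the information on which the rest of the policy relies. We show that, in heavy traffic, the two-path example is nevertheless the worst case.

Without learning, the price of anarchy of nonatomic routing is $4/3$ for affine costs and $\Theta(d/\log d)$ for degree $d$ [2], [3]. A platform that observes the state for free attains this guarantee by full disclosure [4].

Incentivized exploration was introduced in [5], which already makes use of uncertain arrival times. Recent work [6] uses such uncertainty to derive approximate incentive compatibility from regret bounds, with one user per round. The framework of [7] allows interacting users. Its state is static and its benchmark is the best incentive compatible policy, so it does not measure the loss caused by incentives.

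The closest works study learning together with congestion. Meigs et al. [8] consider two roads and long-lived drivers, and find that access to a good road must be rationed to reward experimentation. We use this idea. Li and Duan give efficiency bounds for models in which congestion carries over between epochs. Their bounds are $1/(1-\beta/2)$ for one arrival per epoch and discount factor $\beta$ [9], and $5/4$ for a parametric model in which all paths have the same congestion slope [10]. Our model has no carry-over, but permits arbitrary hidden processes and cost coefficients.

Our proof starts from the duality approach to correlated equilibria [11], [12], and its last step uses an inequality familiar from [3]. Topological classifications for other routing questions appear in [13], [14].

This paper contributes the following.

- **An exact constant.** On parallel paths, the heavy-traffic loss of the best payment-free mechanism is $K_d$. The error term is explicit and does not depend on the horizon, the discount factor or the hidden processes.
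- **A bound at every scale.** The loss is bounded independently of the numbers of users and paths. There is no loss with one user per epoch or without congestion.
- **A classification of networks.** In steady state the loss is bounded exactly on series compositions of parallel networks.

Section II sets up the model and Section III gives lower bounds. Section IV proves the matching upper bound, Section V treats general networks, and Section VI closes with open questions.

## II. System Model and Problem Formulation

### A. Network Model

A set $\mathcal P$ of $n$ parallel paths joins $A$ to $B$. In each epoch $t=1,2,\dots$, a new group of $N$ users travels. A *load vector* is a nonnegative integer vector $f=(f_e)_{e\in\mathcal P}$ with sum $N$.

Each user on path $e$ pays $\ell_{e,t}(f_e)$. The function $\ell_{e,t}$ is a random element of $\mathcal L_d$, the set of polynomials of degree at most $d$ with nonnegative coefficients. In each instance the coefficients are bounded. Every $\ell\in\mathcal L_d$ is nondecreasing and convex on $[0,\infty)$, and
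$$\ell(\rho z)\ge\rho^d\ell(z)\qquad(0\le\rho\le1).\tag{1}$$

### B. Platform Information Model

In epoch $t$, path $e$ has a list $Y_{e,t}$ of $s\ge1$ reports from a finite alphabet. After the epoch, the platform sees the first $\min\{f_e,s\}$ of them. The case $s=1$, in which a path is observed whenever it is used, is the observation rule of [1] and [8].

The processes $\Theta_e=(\ell_{e,t},Y_{e,t})_{t\ge1}$ have known laws, are unaffected by traffic, and are independent across paths. They are otherwise arbitrary.

A *policy* $\pi$ chooses each load vector $f_t$ from past reports and private randomness. It matches the users to the $N$ places uniformly at random and tells each user only her own path. This is the information restriction of [1].

### C. Incentive Compatibility and PoS

Fix weights $\gamma_t\ge0$ with sum one, such as $\gamma_t=(1-\beta)\beta^{t-1}$ or uniform weights on a finite horizon. The social cost is
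$$C(\pi)=\sum_t\gamma_t\,\mathbb E\sum_e f_{e,t}\,\ell_{e,t}(f_{e,t}).$$
A user does not know how long the platform has been running, and her prior on her epoch is $\gamma$. Section V treats the steady state, where she may know $t$. For $e\ne b$, put
$$D_{eb}(\pi)=\sum_t\gamma_t\,\mathbb E\Big[f_{e,t}\big(\ell_{b,t}(f_{b,t}+1)-\ell_{e,t}(f_{e,t})\big)\Big].$$

**Definition 1.** A policy is *incentive compatible* (IC) if $D_{eb}(\pi)\ge0$ for all $e\ne b$.

This says that a user sent to $e$ does not gain by switching to $b$. Richer messages cannot help. In an equilibrium of any payment-free messaging mechanism, summing the best-response inequalities of the users who choose $e$ gives $D_{eb}\ge0$.

Let $V^*$ and $V^{IC}$ be the least costs of all policies and of IC policies. The *price of stability* $\mathrm{PoS}(d,n,s,N)$ is the least $\Gamma$ such that $V^{IC}\le\Gamma V^*$ for all processes and weights. For $d\ge1$ we write
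$$y=\frac1{d+1},\qquad\text{so that}\qquad K_d\,y(1-y)^d=1.\tag{2}$$

## III. Lower Bounds on the PoS

**Proposition 1.** *For $d\ge1$ and $n\ge2$,*
$$\mathrm{PoS}(d,n,s,N)\ge K_d\Big(\frac N{N+1}\Big)^{d+1}.$$

*Proof.* Use uniform weights on $T$ epochs. Path P2 costs $k^d$ at load $k$. Path P1 has a fixed hidden state, which any report reveals. It costs $H$ with probability $\varepsilon$ and $0$ otherwise. All further paths cost $N^d+1$, so no IC policy uses them. Let
$$\phi=\max_{1\le k\le N}k(N+1-k)^d\le\frac{(N+1)^{d+1}}{K_d},\qquad \varepsilon H=T\phi+1.$$

Suppose that a policy uses P1 with probability $p$. The first use is decided independently of the state, so the users of P1 pay at least $p\varepsilon H$ in total. Their costs after unilateral switches to P2 total at most $pT\phi$. Hence
$$T D_{12}\le p(T\phi-\varepsilon H)=-p.\tag{3}$$
An IC policy therefore has $p=0$ and cost $N^{d+1}$.

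An unconstrained policy can send one user to P1 in the first epoch, and everybody afterwards if the state is good. It costs at most $(\varepsilon H+N^{d+1})/T+\varepsilon N^{d+1}$. This tends to $\phi$ as $T\to\infty$ and $\varepsilon\to0$. ∎

Since our processes are arbitrary, some cap on the number of reports is necessary for a constant bound.

**Proposition 2.** $\mathrm{PoS}(1,2,N,N)\ge N/2$.

Appendix A constructs a path that can be tracked only by sending all the traffic along it.

## IV. Information Restriction with Rationing

**Theorem 3.** *Every instance has an IC policy of cost at most $\Gamma V^*$, in each of the following cases:*

1. *$\Gamma=K_d\,(1-sn/N)^{-(d+1)}$, if $d\ge1$ and $N\ge(d+1)^2(d+2)\,sn$;*
2. *$\Gamma=N^{2d}$, without further conditions;*
3. *$\Gamma=2\cdot8^{d+1}K_d\big(1+(4d+12)^d\big)$, if $d\ge1$ and $N\ge8s$.*

Together with Proposition 1, this gives our main conclusion.

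**Corollary 4.** *For fixed $d\ge1$, $n\ge2$ and $s$,*
$$\lim_{N\to\infty}\mathrm{PoS}(d,n,s,N)=K_d .$$
*For all $n$ and $N$, the PoS is bounded by a constant depending only on $d$ and $s$. It equals one if $N=1$ or $d=0$.*

The proof attaches a multiplier to each incentive constraint. The platform monitors a random set of paths and simulates the others. A path whose constraints have large multipliers is monitored rarely, and access to it is then rationed. The incentive gained on these rare occasions pays for rerouting its traffic on all other occasions.

### A. Reduction to a Single Epoch

Take multipliers $\lambda_{eb}\ge0$ with $\lambda_{ee}=0$, and let $\lambda_e=\sum_b\lambda_{eb}$. Define the matrix $M$ by
$$M_{ee}=1+\lambda_e,\qquad M_{eb}=-\lambda_{eb}\quad(b\ne e).$$
Its inverse $R$ exists and is nonnegative, by the Neumann series obtained after dividing each row by its diagonal entry. The rows of $M$ sum to one, so $R$ is stochastic.

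Distributions on $\mathcal P$ are row vectors, and $\delta_e$ is the point mass at $e$. If $\lambda_e>0$, let $p_e=(\lambda_{eb}/\lambda_e)_b$. This distribution has no mass at $e$.

The Lagrangian of one epoch is
$$L(f;\ell)=\sum_e f_e\Big[(1+\lambda_e)\ell_e(f_e)-\sum_b\lambda_{eb}\ell_b(f_b+1)\Big].$$
We call the bracket the *contribution* of a user on $e$. If the other users have loads $o$, it equals $(Mv)_e$, where $v_b=\ell_b(o_b+1)$.

Given a load vector $x$ and two families $\ell^1,\ell^0\in\mathcal L_d^{\mathcal P}$, write
$$a_e=\min\{x_e,s\},\qquad X=\sum_e x_e\ell^1_e(x_e).$$
For $S\subseteq\mathcal P$, let $\ell^S_e=\ell^1_e$ if $e\in S$, and $\ell^S_e=\ell^0_e$ otherwise.

**Lemma 5.** *Suppose that for every $\lambda$ there is a law for a random set $S\subseteq\mathcal P$ with the following property. For all $x,\ell^1,\ell^0$, there is a random load vector $f$, jointly distributed with $S$, such that*
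$$f_e\ge a_e\ \text{ for all }e\in S,\qquad \mathbb E\,L(f;\ell^S)\le\Gamma X.\tag{4}$$
*Then some IC policy has cost at most $\Gamma V^*$.*

*Proof.* Deterministic policies form a compact product of finite sets, on which $C$ and $D=(D_{eb})$ are continuous. Thus an optimal deterministic policy $\sigma$ exists, and the vectors $(C,D)$ of randomized policies form a compact convex set.

Suppose that this set misses $\{C\le\Gamma V^*,\ D\ge0\}$. Strict separation gives $\mu\ge0$, $\lambda\ge0$ and $\eta>0$ such that $\mu(C-\Gamma V^*)-\lambda\cdot D\ge\eta$ for all policies. By boundedness we may increase $\mu$ slightly and then rescale. We obtain
$$C(\pi)-\lambda\cdot D(\pi)>\Gamma V^*\quad\text{for every }\pi.\tag{5}$$

We construct a policy that violates (5). Draw $S$ once, independently of the paths. Set $\tilde\Theta_e=\Theta_e$ for $e\in S$, and privately simulate an independent copy $\tilde\Theta_e$ for each $e\notin S$. Since the paths are independent, $\tilde\Theta$ has the law of $\Theta$ and is independent of $S$.

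Run $\sigma$ on $\tilde\Theta$. Let $\omega_t$ be its history before epoch $t$, and let $x$ be the load vector it prescribes. Put
$$\ell^1_e=\mathbb E[\tilde\ell_{e,t}\mid\omega_t],\qquad \ell^0_e=\mathbb E[\ell_{e,t}].$$
Draw the actual loads $f_t$ from the conditional law given $S$ in (4), using fresh randomness. The first part of (4) supplies every real report that $\sigma$ needs. Any additional reports are discarded.

Conditionally on $(S,\omega_t,f_t)$, the mean cost functions of the real paths are $\ell^S$. Also, $\omega_t$ is independent of $S$. Applying (4) conditionally on $\omega_t$ gives
$$C-\lambda\cdot D=\sum_t\gamma_t\,\mathbb E\,L(f_t;\ell^S)\le\Gamma\,C(\sigma)=\Gamma V^*,$$
which contradicts (5). ∎

### B. Assigning Users While Keeping the Reports

If users draw their paths independently from a distribution $\nu$, their contributions are governed by $\nu M$. Independent draws may, however, leave a monitored path without reporters. Fixed reporters do not solve this, because other users may congest them heavily. We release a reporter whenever another user can take her place, in the spirit of the particle moves of [15].

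**Lemma 6.** *Let $N\ge2$ and $\ell\in\mathcal L_d^{\mathcal P}$. Let $a$ be any nonnegative integer vector with sum $|a|\le N$. Let $\nu$ be a distribution with $\nu M=g-h$, where $g,h\ge0$. Define*
$$U_e(z)=\mathbb E\,\ell_e\big(1+\max\{a_e,\mathrm{Bin}(N-1,z)\}\big),\qquad \alpha=(1-|a|/N)^{d+1}.$$
*There is a random load vector $f\ge a$ such that*
$$\mathbb E\,L(f;\ell)\le N\sum_e(g_e-\alpha h_e)U_e(\nu_e)+\sum_e(1+\lambda_e)a_e\ell_e(a_e).$$

*Proof.* Label $|a|$ users as *reserves* $(e,j)$, with $1\le j\le a_e$. The other $N'=N-|a|$ users are *free*. Every user $i$ independently draws a path $\xi_i\sim\nu$.

Free users are active from the start. Reserve $(e,j)$ becomes active once at least $j$ active users have drawn $e$. Iterate this monotone rule to its least fixed point. Active users take their draws, and an inactive reserve $(e,j)$ takes $e$.

If $Z_e$ active users drew $e$, then $f_e=\max\{a_e,Z_e\}$. An inactive reserve on $e$ sees load exactly $a_e$ and contributes at most $(1+\lambda_e)\ell_e(a_e)$. These users account for the last sum.

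Fix a user $i$ and run the activation without counting her draw, obtaining counts $Z^i_e$. She becomes active in this run exactly when she does in the true run. This event and the counts $Z^i$ are independent of $\xi_i$. On this event, the other users have loads
$$o_e=\max\{a_e,Z^i_e\}.$$

Now count her draw $\xi_i=c$. If $c$ has no inactive reserve, no other user moves. Otherwise exactly one reserve leaves $c$ for her own draw, where she may release exactly one more, and so on. The net effect on the other users is to remove one from $c$ and add one to some path, possibly $c$.

Their final load is thus at most $o_c$ on $c$, and at least $o_b$ on every $b\ne c$. By monotonicity, the contribution of $i$ is at most $(Mv)_c$, where $v_b=\ell_b(o_b+1)$. Averaging over $\xi_i$ bounds it by $(g-h)\cdot v$.

Let $B_e\sim\mathrm{Bin}(N-1,\nu_e)$ count all other users who drew $e$. Since $Z^i_e\le B_e$, the terms $g\cdot v$ of all active users total at most $N\sum_eg_eU_e(\nu_e)$ in expectation.

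We keep the terms $-h\cdot v$ only for free users. For such a user, $Z^i_e$ is at least the number of other free users who drew $e$. Given $B_e$, that number has mean $\rho B_e$, where $\rho=(N'-1)/(N-1)$. For $0\le k\le N-1$ we have $1+\rho k\ge(N'/N)(1+k)$, as one checks at both endpoints. Consequently
$$1+\max\{a_e,\rho k\}\ge\frac{N'}N\big(1+\max\{a_e,k\}\big).$$
Jensen's inequality and (1) give $\mathbb Ev_e\ge(N'/N)^dU_e(\nu_e)$. Summing over the $N'$ free users produces the coefficient $N\alpha$. ∎

Extend $U_e$ by $U_e(z)=U_e(1)$ for $z>1$. It is nondecreasing, and Appendix B shows that
$$U_e(\rho z)\ge\rho^dU_e(z)\quad(0\le\rho\le1),\qquad U_e(z)\le\ell_e(Nz+a_e+d).\tag{6}$$

### C. Rationing the Monitored Paths

Let $d\ge1$, $N\ge2$ and $\kappa\ge K_d$. Let $F$ be a set of paths on which $1+\lambda_e>\kappa$. Include each path in $S$ independently, with probability
$$q_e=\frac{\kappa}{1+\lambda_e}\quad(e\in F),\qquad q_e=1\quad(e\notin F).$$
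For the data $x,\ell^1,\ell^0$ of Lemma 5, put
$$\alpha(S)=\Big(1-\frac1N\sum_{e\in S}a_e\Big)^{d+1}.$$

**Lemma 7.** *Let $I$ be a nonempty set of paths with $x_c\ge1$ for all $c\in I$. Suppose that*
$$\kappa\,\mathbb E\big[\alpha(S)\mid c\in S,\ \mathbf 1\{b\in S\}\big]\ge K_d\qquad(c\in I\cap F,\ b\ne c).\tag{7}$$
*Then there are numbers $w\ge0$ and $\tau_c>0$, for $c\in I$, with*
$$w\le\ell^1_c(\tau_c),\qquad \sum_{c\in I}\tau_c\le(1+y)N+(d+1)|a|,\tag{8}$$
*and a random load vector $f$ with $f_e\ge a_e$ on $S$, such that*
$$\mathbb E\,L(f;\ell^S)\le\kappa yNw+\sum_eq_e(1+\lambda_e)a_e\ell^1_e(a_e).\tag{9}$$

*Proof.* For a distribution $m$ supported on $I$, define
$$u=\sum_{c\notin F}m_c\delta_c+\sum_{c\in F}m_cp_c,\qquad \bar\nu=uR,\qquad \tau_c=N(\bar\nu_c+ym_c)+a_c+d.$$
The numbers $\ell^1_c(\tau_c)$ are continuous in $m$. By Kakutani's theorem, some $m$ is supported on their minimizers in $I$. Fix this $m$ and let $w$ be the minimum. Since $a_c\ge1$ on $I$, (8) holds.

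For each monitored $c\in F$, move a fraction $y$ of the traffic $m_cp_cR$ onto $c$. This gives the distribution
$$\nu^S=\bar\nu+y\sum_{c\in F\cap S}m_c(\delta_c-p_cR).$$
Since $\delta_cM-p_c=(1+\lambda_c)(\delta_c-p_c)$, we have $\nu^SM=g-h$ with
$$g=u+y\sum_{c\in F\cap S}m_c(1+\lambda_c)\delta_c,\qquad h=y\sum_{c\in F\cap S}m_c(1+\lambda_c)p_c.$$
Conditionally on $S$, apply Lemma 6 to $\nu^S$, the costs $\ell^S$ and the requirements $a_e\mathbf 1\{e\in S\}$. Denote its functions by $U^S_e$.

Put
$$z_b=\bar\nu_b+ym_b\mathbf 1\{b\in F\cap S\},\qquad W_b=U^S_b(z_b).$$
The variable $W_b$ depends on $S$ only through whether $b\in S$. Since $\sum_{c\in F}m_cp_cR\le\bar\nu$ coordinatewise, we have $(1-y)z_b\le\nu^S_b\le z_b$. By (6),
$$(1-y)^dW_b\le U^S_b(\nu^S_b)\le W_b.$$
It therefore suffices to prove
$$\mathbb E\big[g\cdot W-\alpha(S)(1-y)^d\,h\cdot W\big]\le\kappa yw.\tag{10}$$

For $b\ne c$, the variable $W_b$ is independent of the event $c\in S$. Using (7) and then (2),
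$$
\begin{aligned}
\mathbb E\big[\alpha(S)(1-y)^dh\cdot W\big]
&=y(1-y)^d\sum_{c\in F}m_c\,\kappa\,\mathbb E\big[\alpha(S)\,p_c\cdot W\mid c\in S\big]\\
&\ge\sum_{c\in F}m_c\,p_c\cdot\mathbb EW .
\end{aligned}
$$
This cancels the terms of $\mathbb E[u\cdot W]$ that involve the $p_c$. In particular, it removes all dependence on the costs $\ell^0$ of unmonitored paths. The left side of (10) is thus at most
$$\sum_{c\notin F}m_c\,\mathbb EW_c+\kappa y\sum_{c\in F}m_c\,\mathbb E[W_c\mid c\in S].$$
If $m_c>0$ and $c\in S$, then (6) gives $W_c\le\ell^1_c(\tau_c)=w$. Paths outside $F$ always belong to $S$, and $\kappa y\ge1$. This proves (10). ∎

### D. Proof of Theorem 3

We prove case 1 here, and cases 2 and 3 in Appendix C. Take
$$\kappa=K_d(1-sn/N)^{-(d+1)},\qquad F=\{e:1+\lambda_e>\kappa\},\qquad I=\{e:x_e\ge1\}.$$
The law of $S$ does not depend on $x,\ell^1,\ell^0$, as Lemma 5 requires. Condition (7) holds because $|a|\le sn$, and $q_e(1+\lambda_e)\le\kappa$ for every $e$. By (9), inequality (4) with $\Gamma=\kappa$ follows once we show that
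$$yNw\le\sum_{e\in I}(x_e-a_e)\,\ell^1_e(x_e).\tag{11}$$

For $0\le\rho\le1$,
$$\rho-\rho^{d+1}\le(1-y)(d+1)^{-1/d}\le(1-y)^2.$$
The first inequality is by maximization, and the second follows from $(1+1/d)^d\le\prod_{j=1}^d(1+1/j)=d+1$. Hence, for every $r\ge0$ and $e\in I$,
$$r\,\ell^1_e(r)\ge w\big(r-(1-y)^2\tau_e\big).$$
Indeed, this is immediate from (8) if $r\ge\tau_e$. If $r=\rho\tau_e$ with $\rho<1$, then (1) gives $r\ell^1_e(r)\ge w\tau_e\rho^{d+1}$.

Take $r=x_e-a_e$ and sum over $I$. By (8), the right side of (11) is at least $w$ times
$$
\begin{aligned}
&N-|a|-(1-y)^2\big((1+y)N+(d+1)|a|\big)\\
&\qquad=yN+(1-y)y^2N-\big(1+(1-y)d\big)|a|\\
&\qquad\ge yN+(1-y)\big(y^2N-(d+2)|a|\big),
\end{aligned}
$$
where we used $1\le2(1-y)$. The last bracket is nonnegative by the assumption on $N$. This proves (11), and Lemma 5 completes the proof. ∎

## V. Extension to General Networks in Steady State

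Let $G$ be a finite directed acyclic multigraph in which every edge lies on a route from $A$ to $B$. Each edge has its own independent process as in Section II, and these processes are now stationary. A user is shown a whole route and pays the sum of its edge costs.

Let $C_t$ be the expected total cost in epoch $t$. Let $D_t(r,r')$ be the expected sum, over users sent to route $r$, of the cost increase from a unilateral switch to $r'$. The cost of a policy is $\limsup_T\frac1T\sum_{t\le T}C_t$. The policy is *IC on average* if
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}D_t(r,r')\ge0\qquad\text{for all }r,r'.$$
Define $\overline{\mathrm{PoS}}(G,N)$ from the corresponding infimum costs, as in Section II.

A *parallel block* consists of one or more internally disjoint paths with common endpoints. We call $G$ a *chain* if it is a series composition of parallel blocks.

**Theorem 8.** *Fix $d\ge1$, $s$, and a network $G$ with at least two routes.*

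1. *If $G$ is a chain, then $\overline{\mathrm{PoS}}(G,N)\to K_d$ as $N\to\infty$. The upper bound is approached by policies that are IC in every single epoch after a finite start-up period.*
2. *Otherwise $\overline{\mathrm{PoS}}(G,N)=\infty$ for every $N$, even with costs that do not depend on the load.*

*Proof of 1.* Treat each path within a block as a single path of Section II, adding its costs and collecting its reports in tuples. Let $v_j$ be the infimum, over $T$, of the optimal cost of block $j$ under uniform weights on $T$ epochs.

A policy for $G$ induces a randomized policy for each block, since the other blocks supply only independent randomness. Every policy therefore costs at least $\sum_jv_j$.

Let $\Gamma$ be a bound from Theorem 3 that is valid for all blocks, and let $\eta>0$. Block $j$ has an IC policy for some horizon $T_j$ with cost at most $\Gamma(v_j+\eta)$. Start it at a secret uniform epoch in $\{1,\dots,T_j\}$, and restart it from scratch every $T_j$ epochs. Use independent randomness in different blocks.

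For $t\ge T_j$, the position of $t$ in the current run is uniform. By stationarity, the cost and incentive constraints of block $j$ in epoch $t$ equal those of its finite-horizon policy. The blocks are independent, so a user learns nothing about one block from her recommendations in the others. The combined policy is thus IC in each epoch $t\ge\max_jT_j$. Letting $\eta\to0$ gives $\overline{\mathrm{PoS}}(G,N)\le\Gamma$.

For the lower bound, place the instance of Proposition 1 in a block with at least two paths, and make the other blocks free. Redraw the state of P1 every $T$ epochs, with a uniform offset that its reports reveal. This process is stationary.

Inequality (3) holds for each complete cycle. Under a policy that is IC on average, the expected fraction of cycles in which P1 is used therefore tends to zero. The same holds for the dominated paths. Both cost estimates of Proposition 1 then apply to the long-run averages. ∎

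The second part uses a fact about graphs, proved in Appendix D.

**Lemma 9.** *If $G$ is not a chain, it has routes $r_1,r_2,r_3$ and edges $e,e'$ with the following properties. The route $r_3$ replaces one segment of $r_1$ by an internally disjoint detour. That segment contains $e$ and $e'$. The route $r_2$ contains $e$ but not $e'$.*

*Proof of 2.* Let one edge of the detour cost $1$, and let every edge outside $r_1\cup r_3$ cost $2$. All remaining edges other than $e,e'$ cost $0$. Fix $T\ge2$.

- Edge $e'$ costs $NT^2$ once every $T$ epochs, and $0$ otherwise.
- Edge $e$ runs in independent cycles of $T+T^2$ epochs. Each cycle has a bit $Z$ with $\Pr[Z=1]=1/T$. The edge costs $0$ in the first $T$ epochs and $NT^3Z$ in the rest. Its reports in the first $T$ epochs carry $T$ bits, one per epoch, which are uniform subject to having parity $Z$.

Give the two edges independent uniform offsets. Their reports also reveal their offsets and current costs.

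An unconstrained platform first learns the offsets. It uses $r_2$ in the first part of each cycle and so learns $Z$. In the second part it uses $r_1$, switching to $r_3$ when $Z=1$ or $e'$ is expensive. If $G$ has $k$ edges, its average cost is at most $N(2k+2)/T$.

Every route other than $r_1,r_3$ costs at least $2$, whereas $r_3$ costs $1$. A policy that is IC on average uses such routes with vanishing frequency.

The first part of each cycle contains exactly one epoch in which $e'$ is expensive. Suppose that only $r_1$ and $r_3$ are used in that epoch. If somebody takes $r_1$, she pays $NT^2$. Otherwise one bit is missed, and $Z$ stays independent of the platform's information until it uses $e$ in the second part. The first such use has expected cost at least $NT^2$. If there is no such use, every user pays at least $1$ for $T^2$ epochs.

In each case the cycle has expected cost at least $NT^2$. The average cost is therefore at least $NT/(T+1)\ge N/2$. The ratio is at least $T/(4k+4)$, which is unbounded in $T$. ∎

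## VI. Conclusion

Information restriction keeps the loss from selfish exploration bounded under congestion, provided that the network is a chain of parallel blocks. In heavy traffic the worst-case loss is exactly $(d+1)^{d+1}/d^d$, and it is already caused by a single path that must reward its explorers.

Our upper bound is an existence result, and we do not give an efficient algorithm. The exact PoS for small $N$ remains open, as does the case in which congestion carries over between epochs. The unbounded examples use processes with long memory, so better guarantees may hold on general networks whose edges are two-state Markov chains.

## Appendix A: Proof of Proposition 2

Use uniform weights on $T$ epochs. Path P2 costs $k/2$ at load $k$. Path P1 costs $1$ until it fails, and $1+NT/\varepsilon$ from then on. It fails in each of the epochs $2,\dots,T$ with probability $\varepsilon/T$, and otherwise never.

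For each $t\ge2$, split the bit "P1 has failed by epoch $t$" into $t-1$ shares, uniform subject to having that parity. Use independent randomness for different $t$. Place one share in the $N$th report of P1 in each earlier epoch, and leave all other reports blank.

Sending everybody along P1 until its failure is announced costs at most $N+\varepsilon N^2/2$ per epoch.

For an IC policy, let $t_0$ be the first epoch in which P1 carries fewer than $N$ users. Before $t_0$, each user of P1 would save at least $1/2$ by switching. After $t_0$, the platform knows only whether and when P1 failed up to $t_0$. The conditional mean cost of P1 is then at least $N+1$, so each of its users would again save at least $1/2$ in expectation.

In epoch $t_0$ itself, the users of P1 gain at most $N^2/2$ in total. Thus $D_{12}\ge0$ allows at most $N^2$ expected trips on P1 in the other epochs. It follows that
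$$V^{IC}\ge\Big(1-\frac{N^2+1}{T}\Big)\frac{N^2}2.$$
Let $T\to\infty$ and $\varepsilon\to0$. ∎

## Appendix B: Proof of (6)

By monotonicity it suffices to consider $z\le1$. Let $B\sim\mathrm{Bin}(N-1,z)$ and $\varphi(k)=\ell_e(1+\max\{a_e,k\})$. The function $\varphi$ is convex, and $\varphi(\rho k)\ge\rho^d\varphi(k)$ by (1). Retaining each success in $B$ with probability $\rho$ produces $\mathrm{Bin}(N-1,\rho z)$. Jensen's inequality, conditionally on $B$, gives the first claim.

For nonnegative nondecreasing $\psi$,
$$\mathbb E[B\psi(B)]=(N-1)z\,\mathbb E\,\psi\big(1+\mathrm{Bin}(N-2,z)\big)\le Nz\,\mathbb E\,\psi(1+B).$$
Hence, for $c\ge0$ and $j\ge1$,
$$\mathbb E(c+B)^j\le(c+Nz)\,\mathbb E(c+1+B)^{j-1}.$$
Iterating from $c=1+a_e$ gives $\mathbb E(1+a_e+B)^j\le(Nz+a_e+d)^j$ for $j\le d$. The second claim follows by summing over the monomials of $\ell_e$. ∎

## Appendix C: Proof of Cases 2 and 3 of Theorem 3

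*Case 2.* Include each $e$ in $S$ independently with probability $q_e=\min\{1,N^d/(1+\lambda_e)\}$. Give $x_e$ users the label $e$. They take $e$ if $e\in S$, and otherwise draw their paths independently from $p_eR$. Then $f_e\ge a_e$ on $S$.

Let $\underline v_b=\ell^S_b(1)$. At loads between $1$ and $N$, the cost of $b$ lies between $\underline v_b$ and $N^d\underline v_b$. If $q_e=1$, a user labelled $e$ therefore contributes at most $N^{2d}\ell^1_e(1)$.

Suppose that $q_e<1$. When $e\in S$, she contributes at most $(1+\lambda_e)N^d\ell^1_e(1)-\lambda_e\,p_e\cdot\underline v$. When $e\notin S$, her expected contribution is at most $N^dp_e\cdot\underline v$, because $p_eRM=p_e$. The variable $p_e\cdot\underline v$ is independent of whether $e\in S$, and
$$q_e\lambda_e=N^d-q_e\ge(1-q_e)N^d.$$
Her expected contribution is again at most $N^{2d}\ell^1_e(1)$. Summing over the users proves (4) with $\Gamma=N^{2d}$.

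*Case 3.* Take $\kappa=8^{d+1}K_d$ and $F=\{e:1+\lambda_e>2\kappa\}$. Then $q_e<1/2$ on $F$, and $q_e(1+\lambda_e)\le2\kappa$ for all $e$. One of $F$ and its complement carries at least half of the load $x$. Let $I$ consist of its paths with $x_e\ge1$.

Condition (7) is vacuous unless $I\subseteq F$. In that case we use
$$N-\sum_{e\in S}a_e\ge\sum_{e\in F}\big(x_e-a_e\mathbf 1\{e\in S\}\big).$$
Condition on whether two given paths belong to $S$. Each of their terms is at least $x_e/2-s/2$, and every other term has mean at least $x_e/2$. The right side thus has conditional mean at least $N/4-s\ge N/8$. Jensen's inequality gives (7).

By (8), $\sum_{c\in I}\tau_c\le(d+3)N$. The paths of $I$ with $\tau_c>4(d+3)x_c$ therefore carry at most $N/4$ of the load $x$. The other paths of $I$ carry at least $N/4$, and on them (1) gives $\ell^1_c(x_c)\ge(4d+12)^{-d}w$. Hence
$$Nw\le4(4d+12)^dX.$$
Since $y\le1/2$, inequality (9) yields
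$$\mathbb E\,L(f;\ell^S)\le2\kappa\big(1+(4d+12)^d\big)X.$$
In both cases Lemma 5 completes the proof. ∎

## Appendix D: Proof of Lemma 9

Call a vertex a *junction* if it is $A$, is $B$, or has in-degree or out-degree at least two. If every route visits every junction, then consecutive junctions are joined by internally disjoint paths, and $G$ is a chain.

Otherwise some junction $v$ lies on a route $r_1$ but not on a route $r$. By acyclicity, their common vertices occur in the same order on both. Consider the last common vertex before $v$ and the first one after $v$. Between them, $r$ is a detour that is internally disjoint from $r_1$. It defines $r_3$.

Let $e_{\rm in}$ and $e_{\rm out}$ be the edges of $r_1$ entering and leaving $v$. Both lie on the bypassed segment. If $v$ has another outgoing edge, then some route contains $e_{\rm in}$ but not $e_{\rm out}$. Otherwise $v$ has another incoming edge, and some route contains $e_{\rm out}$ but not $e_{\rm in}$. In either case this route serves as $r_2$. ∎

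## References

[1] Y. Li, C. Courcoubetis, and L. Duan, "Recommending paths: Follow or not follow?" in *Proc. IEEE INFOCOM*, 2019. arXiv:1812.00574.

[2] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, vol. 49, 2002.

[3] T. Roughgarden, "The price of anarchy is independent of the network topology," *Journal of Computer and System Sciences*, vol. 67, 2003.

[4] U. Bhaskar, Y. Cheng, Y. K. Ko, and C. Swamy, "Hardness results for signaling in Bayesian zero-sum and network routing games," in *Proc. ACM EC*, 2016. arXiv:1512.03543.

[5] I. Kremer, Y. Mansour, and M. Perry, "Implementing the 'wisdom of the crowd'," *Journal of Political Economy*, vol. 122, 2014.

[6] R. Ramalingam, O. Bastani, and A. Roth, "Prior-agnostic incentive-compatible exploration," arXiv:2602.20465, 2026.

[7] Y. Mansour, A. Slivkins, V. Syrgkanis, and Z. S. Wu, "Bayesian exploration: Incentivizing exploration in Bayesian games," *Operations Research*, vol. 70, 2022.

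[8] E. Meigs, F. Parise, A. Ozdaglar, and D. Acemoglu, "Optimal dynamic information provision in traffic routing," arXiv:2001.03232, 2020.

[9] H. Li and L. Duan, "When congestion games meet mobile crowdsourcing: Selective information disclosure," in *Proc. AAAI*, 2023. arXiv:2211.14029.

[10] H. Li and L. Duan, "Human-in-the-loop learning for dynamic congestion games," *IEEE Transactions on Mobile Computing*, 2024. arXiv:2404.15599.

[11] S. Hart and D. Schmeidler, "Existence of correlated equilibria," *Mathematics of Operations Research*, vol. 14, 1989.

[12] R. F. Nau and K. F. McCardle, "Coherent behavior in noncooperative games," *Journal of Economic Theory*, vol. 50, 1990.

[13] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games and Economic Behavior*, vol. 57, 2006.

[14] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," *Operations Research*, vol. 66, 2018.

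[15] P. Diaconis and W. Fulton, "A growth model, a game, an algebra, Lagrange inversion, and characteristic classes," *Rend. Sem. Mat. Univ. Politec. Torino*, vol. 49, 1991.
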